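\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\nil}{\mathfrak{n}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\td}{\mathrm{d}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{The Minimum Number of Virtual Inputs for Equivariance of Second Order Kinematic Systems on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many virtual inputs are needed to make the second order kinematics on a connected matrix Lie group equivariant.
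The existing construction uses $n$ of them on a group of dimension $n$.
We consider all finite dimensional, input-affine extensions with a transitive Lie group symmetry, allowing additional states and invariant constraints.
We show that the minimum is exactly $n-\dim\nil-s$, where $\nil$ is the nilradical of the Lie algebra and $s$ is the number of $\mathfrak{sl}(2,\C)$ factors in its complexified Levi subalgebra.
The minimum rises to $n-\dim\nil$ without constraints, and to $n$ without additional states.
In particular, the count falls from three to one for planar pose, from three to two for attitude, and from six to two for spatial pose, while on $\mathbf{SL}(3)$ it cannot be reduced.
An explicit hovercraft model illustrates the construction.
\end{abstract}

\section{Introduction}

Equivariant observer design starts from a Lie group that acts transitively on the state space and permutes the vector fields of the system.
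Second order kinematics, in which the measured input is acceleration, have no such symmetry as they stand: a state at rest can be an equilibrium, and a moving state cannot.
The usual remedy is to add \emph{virtual inputs}, which take part in the symmetry but are set to zero in operation.
Following work on attitude \cite{Ng19}, Ng, van Goor, Hamel and Mahony \cite{Ng20} did this for every matrix Lie group, using the tangent group \cite{BS72} and a virtual velocity with one component for each of the $n$ dimensions of the group.
They identify the need for this input as a key insight, but do not prove a lower bound.

Virtual inputs have since become a standard part of the theory \cite{MGH22}, and the construction of \cite{Ng20} remains in use, for example in image tracking \cite{Apps26}.
Mahony \emph{et al.}~\cite{MHT20} construct an equivariant input extension once the state space and group action have been chosen.
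A second option is to enlarge the state.
Adding time as a coordinate gives the classical Galilean symmetry of a point mass, and Fornasier \emph{et al.}~\cite{For23} use an additional bias state in inertial navigation.
Van Goor and Mahony \cite{GM25} lift a controllable system to an invariant system on a Lie group when its accessibility algebra is finite dimensional and complete, a condition that fails for second order attitude kinematics.
To our knowledge, no earlier work bounds the number of virtual inputs over all choices of state space and symmetry.

In this paper we find the minimum for every connected matrix Lie group, among finite dimensional input-affine extensions.
On the original state space, the $n$ inputs of \cite{Ng20} are optimal.
Additional states remove exactly $\dim\nil$ of them, where $\nil$ is the nilradical.
If the physical motion may also be confined to an invariant submanifold, then one more input can be removed for each $\mathfrak{sl}(2,\C)$ factor of the complexified Levi subalgebra.
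The main contribution is the proof that nothing further can be saved, however many states are added.
It follows that virtual inputs can be avoided altogether precisely when the group is nilpotent.

The rest of the paper has seven sections and an appendix.
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} defines the extensions considered.
Section~\ref{sec:symmetry} constructs the optimal extensions.
Section~\ref{sec:invariants} finds quantities that every symmetry must preserve, and Section~\ref{sec:lower} uses them to prove the lower bounds and the main result, Theorem~\ref{th:main}.
Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.
The appendix proves a lemma on linear differential equations that is needed in Section~\ref{sec:invariants}.

\section{Preliminaries and Notation}
\label{sec:prelim}

Let $\G$ be a connected matrix Lie group of dimension $n$ with Lie algebra $\g$.
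We use standard structure theory \cite{Bou}.
Let $\mathfrak r$ be the radical, let $\nil$ be the nilradical (the largest nilpotent ideal), and fix a Levi subalgebra $\mathfrak s$.
Choose an $\mathfrak s$-invariant complement $\mathfrak c$ of $\nil$ in $\mathfrak r$.
Since $[\g,\mathfrak r]\subset\nil$, one has
\[
\g=\mathfrak s\oplus\mathfrak c\oplus\nil,\qquad [\mathfrak s,\mathfrak c]=0 .
\]
Subscripts, as in $V_{\mathfrak c}$, denote components in such a decomposition.

For a real semisimple Lie algebra $\mathfrak l$, let $s(\mathfrak l)$ be the number of simple factors of $\mathfrak l_\C$ isomorphic to $\mathfrak{sl}(2,\C)$, and put $s=s(\mathfrak s)$.
Thus an ideal $\mathfrak{su}(2)$ or $\mathfrak{sl}(2,\R)$ counts once, and an ideal $\mathfrak{sl}(2,\C)$ counts twice.

A \emph{factor representation} $\rho$ is a composition factor of the adjoint representation on $\g_\C$.
These include the action of $\g$, through $\g/\mathfrak r$, on each simple factor of $\mathfrak s_\C$.
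The radical acts by scalars in each $\rho$, and $\nil$ is the set of $\ad$-nilpotent elements of $\mathfrak r$.
Hence, with $\chi_\rho=\tr\rho/\dim\rho$,
\begin{equation}
\rho(V)=\rho(V_{\mathfrak s})+\chi_\rho(V)I,\qquad
\nil=\{V\in\mathfrak r \mid \chi_\rho(V)=0\text{ for all }\rho\}.
\label{eq:nil}
\end{equation}

A property is \emph{generic} if it holds outside a proper analytic subset.
Removing such a subset from a connected complex manifold leaves it connected.
A generic pair of elements generates a semisimple Lie algebra \cite{Kur51}, and a generating pair has zero common centraliser.
\emph{Regular} always means regular semisimple.

We also use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM}.
Suppose that a closed set is assigned to each vertex of a simplex, and that every face, including the simplex itself, is covered by the sets assigned to its vertices.
Then all the sets have a common point.

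\section{Problem Formulation}
\label{sec:problem}

Identify $\mathrm T\G$ with $\G\times\g$ by left trivialisation.
The second order kinematics with acceleration $W\in\g$ are
\begin{equation}
(\dot P,\dot V)=f_W(P,V):=(PV,W).
\label{eq:system}
\end{equation}

\begin{definition}
\label{def:ext}
An \emph{equivariant extension} of \eqref{eq:system} with $r$ virtual inputs consists of the following finite dimensional data.
\begin{enumerate}
\item A manifold $\M$ and an affine map $U\mapsto F_U$ from $\mathbb V=\g\times\R^r$ to the smooth vector fields on $\M$.
We identify $W\in\g$ with $(W,0)\in\mathbb V$.
\item A Lie group $\mathbf H$, with a smooth transitive right action $\phi$ on $\M$ and a smooth right action $\psi$ on $\mathbb V$ by affine maps, such that
\begin{equation}
\td\phi_X[F_U(x)]=F_{\psi_X(U)}(\phi_X(x)).
\label{eq:equiv}
\end{equation}
\item An embedded submanifold $\mathcal S\subset\M$ to which every $F_W$, $W\in\g$, is tangent, and a smooth surjection $\pi:\mathcal S\to\mathrm T\G$ with $\td\pi[F_W]=f_W\circ\pi$.
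\end{enumerate}
\end{definition}

The last condition says that a model started on $\mathcal S$, with its virtual inputs set to zero, reproduces \eqref{eq:system}.
It covers both embedding the system in a larger one, where $\pi$ is a diffeomorphism, and lifting it in the sense of \cite{GM25}, where $\mathcal S=\M$.
The map $\pi$ is automatically a submersion, because the fields
\begin{equation}
f_v-f_0=(0,v),\qquad [f_v-f_0,f_W]=(Pv,0),\qquad v\in\g,
\label{eq:brackets}
\end{equation}
span every tangent space and are $\pi$-related to fields on $\mathcal S$.

The system $\dot P=P(V+U_1)$, $\dot V=W$ of \cite{Ng20} is an equivariant extension with $\M=\mathcal S=\mathrm T\G$ and $r=n$.
The problem is to minimise $r$.

\begin{remark}
Definition~\ref{def:ext} concerns the kinematics only.
The lower bounds do not assume that an output is equivariant, and the general construction does not provide an equivariant output.
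\end{remark}

\section{Symmetry of the Extended System}
\label{sec:symmetry}

The construction combines two classical devices.
The first is the Riccati substitution: $\dot q=qv$ implies $\ddot q=q(\dot v+v^2)$.
For a pure quaternion $v$ the square $v^2$ is a scalar, so the velocity enters this equation through a single number.
The second is the use of finitely many iterated integrals as states, familiar from bilinear realisation theory \cite{Kre75}.

\subsection{Extended kinematics}

Let $\mathfrak a$ be the sum of the ideals of $\mathfrak s$ isomorphic to $\mathfrak{su}(2)$, $\mathfrak{sl}(2,\R)$ or $\mathfrak{sl}(2,\C)$.
Let $\mathfrak m$ be the sum of $\mathfrak c$ and the other simple ideals of $\mathfrak s$.
Then
\[
\g=\mathfrak a\oplus\mathfrak m\oplus\nil,\qquad [\mathfrak a,\mathfrak m]=0,\qquad \dim\mathfrak a=3s .
\]
Let $\mathbb D$ be the corresponding product of the algebras $\mathbb H$, $\R^{2\times2}$ and $\C^{2\times2}$, and identify $\mathfrak a$ with the elements that are traceless in each factor.
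The centre $\mathbb K$ of $\mathbb D$ has real dimension $s$, and $vw+wv\in\mathbb K$ for all $v,w\in\mathfrak a$.
In this section $v,w$ denote $V_{\mathfrak a},W_{\mathfrak a}$ regarded as elements of $\mathbb D$.

Let $\mathbf A\subset\mathbb D$ be the corresponding product of the groups $\mathbf{SU}(2)$, $\mathbf{SL}(2,\R)$ and $\mathbf{SL}(2,\C)$.
Every finite dimensional representation of $\mathfrak a$ integrates to a polynomial representation of $\mathbf A$, by restriction from $\mathbf{SL}(2,\C)^s$.
In particular, the inclusion $\mathfrak a\subset\g$ integrates to a homomorphism $R:\mathbf A\to\G$, and there is a real polynomial map $\beta_0:\mathbb D^{2\times2}\times\g\to\nil$ with
\[
\beta_0(Y,V)=\Ad_{R(Y_{11})}V_{\nil}\qquad\text{whenever }Y_{11}\in\mathbf A .
\]
Let $\mathcal B$ be the space of polynomial maps $\mathbb D^{2\times2}\times\g\to\nil$ of degree at most that of $\beta_0$.

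Write $\nil^1=\nil$ and $\nil^{j+1}=[\nil,\nil^j]$, and define
\[
\mathfrak p=\bigoplus_{j\ge1}\{\text{homogeneous polynomial maps }\mathcal B\to\nil^j\text{ of degree }j\}.
\]
Under the pointwise bracket, $\mathfrak p$ is a finite dimensional nilpotent Lie algebra, and $\G$ acts on it through $\Ad$.
Let $\Gamma=\exp(\mathfrak p)\rtimes\G$, with $\exp(\mathfrak p)$ simply connected.
For each $\beta\in\mathcal B$, the evaluation
\[
\mathrm{ev}_\beta(\exp\zeta,Q)=\exp(\zeta(\beta))\,Q
\]
is a homomorphism $\Gamma\to\G$.
Let $e_{Y,V}\in\mathfrak p$ be the linear map $\beta\mapsto\beta(Y,V)$.

The extended state is $(\gamma,Y,\eta,V)\in\M=\Gamma\times\mathbf{GL}(2,\mathbb D)\times\mathbb K\times\g$.
The virtual inputs are $(u_1,u_2,u_3)\in\mathbb K\times\mathbb K\times\mathfrak m$, and the kinematics are
\begin{subequations}
\label{eq:ext}
\begin{align}
\dot\gamma&=\td L_\gamma\,(e_{Y,V},\;V_{\mathfrak m}+u_3),\label{eq:ext_a}\\
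\dot Y&=Y\begin{pmatrix}0&w+\eta+u_1\\1&0\end{pmatrix},\label{eq:ext_b}\\
\dot\eta&=vw+wv+u_2,\\
\dot V&=W,\label{eq:ext_d}
\end{align}
\end{subequations}
where $L_\gamma$ is left translation.

\subsection{Equivariance of the extended kinematics}

\begin{lemma}
\label{lem:upper}
The system \eqref{eq:ext} is an equivariant extension of \eqref{eq:system} with $r=n-\dim\nil-s$.
There is also an equivariant extension with $\mathcal S=\M$ and $r=n-\dim\nil$.
\end{lemma}

\begin{proof}
The system is affine in its inputs, and $r=2s+\dim\mathfrak m=n-\dim\nil-s$.

Let $h=(A,b,a)$ in the direct product $\mathbf H_1=\mathbf{GL}(2,\mathbb D)\times\mathbb K\times\g$ act by
\[
(Y,\eta,V)\mapsto(AY,\eta+b,V+a).
\]
The space $\mathcal B$ is closed under $\beta\mapsto\beta\circ h$.
Hence $(h\zeta)(\beta)=\zeta(\beta\circ h)$ defines an action of $\mathbf H_1$ by automorphisms of $\mathfrak p$.
It commutes with the action of $\G$, so it extends to an action on $\Gamma$ that fixes $\G$.
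Note that $he_{Y,V}=e_{AY,V+a}$.

Put $\mathbf H=\Gamma\rtimes\mathbf H_1$ and identify $\M$ with $\mathbf H$.
Substitution shows that left translation by $X=(\gamma_0,h)$ carries solutions of \eqref{eq:ext} to solutions with input
\[
\big(W,\;u_1-b,\;u_2-a_{\mathfrak a}w-wa_{\mathfrak a},\;u_3-a_{\mathfrak m}\big).
\]
This is an affine action on $\mathbb V$.
Replacing $X$ by $X^{-1}$ gives right actions $\phi$ and $\psi$ satisfying \eqref{eq:equiv}, with $\phi$ transitive.

Define
\[
\mathcal S=\{Y_{11}\in\mathbf A,\ Y_{12}=Y_{11}v,\ \eta=v^2\},\qquad
\pi=\big(\mathrm{ev}_{\beta_0}(\gamma)R(Y_{11}),\,V\big).
\]
At points of $\mathcal S$, with zero virtual inputs, one has
\[
\dot Y_{11}=Y_{11}v,\qquad
\dot Y_{12}=Y_{11}(w+v^2)=\tfrac{\td}{\td t}(Y_{11}v),\qquad
\dot\eta=\tfrac{\td}{\td t}v^2 .
\]
Thus $F_W$ is tangent to $\mathcal S$.
Writing $Q=\mathrm{ev}_{\beta_0}(\gamma)$ and $R=R(Y_{11})$, one has $\dot Q=Q(V_{\mathfrak m}+\Ad_RV_\nil)$ and $\dot R=RV_{\mathfrak a}$.
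Since $\Ad_R$ fixes $\mathfrak m$, the product $P=QR$ satisfies $\dot P=PV$.
Taking $\gamma\in\G$ and $Y=\left(\begin{smallmatrix}1&v\\0&1\end{smallmatrix}\right)$ shows that $\pi$ is onto.

For the second statement, repeat the construction with $\mathfrak a=0$ and $\mathfrak m=\mathfrak s\oplus\mathfrak c$.
The variables $Y,\eta,u_1,u_2$ and the constraints are then absent.
\end{proof}

\section{System Invariants}
\label{sec:invariants}

In this section and the next, fix an arbitrary equivariant extension.
For $x\in\mathcal S$, write $V(x)$ for the velocity component of $\pi(x)$.

\subsection{Trace invariants}

The first step is to show that the linearised response of the extension determines certain traces up to finitely many choices.
Fix $W_0\in\g$ whose component in $\mathfrak s$ is regular.

\begin{lemma}
\label{lem:trace}
There is a neighbourhood $\mathcal O$ of $(0,W_0)$ in $\g\times\g$ with the following property.
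Let $(x_\sigma,W_\sigma)$ be a continuous curve in $\mathcal S\times\g$ that lies in a single $\mathbf H$-orbit of $\M\times\mathbb V$.
Put $V_\sigma=V(x_\sigma)$ and suppose that $(V_\sigma,W_\sigma)\in\mathcal O$.
Then, for every factor representation $\rho$, the trace of every word in $\rho(V_\sigma)$ and $\rho(W_\sigma)$ is independent of $\sigma$.
\end{lemma}

\begin{proof}
Let $\Theta_t$ be the local flow of $F_U$.
Define $\mathcal R(x,U)$ to be the complex span of the germs at $t=0$ of the functions
\[
t\mapsto\lambda\Big(\big(\Theta_t^*[F_{U'}-F_0,F_U]\big)(x)\Big),
\qquad \lambda\in\mathrm T^*_x\M,\quad U'\in\mathbb V .
\]
The expression is bilinear in $(\lambda,U')$, so
\[
\dim\mathcal R(x,U)\le D:=\dim\M\cdot\dim\mathbb V .
\]
By \eqref{eq:equiv}, the space $\mathcal R(x,U)$ depends only on the $\mathbf H$-orbit of $(x,U)$.

The flow of $f_W$ is $(P,V)\mapsto(Pp(t),V+tW)$, where $\dot p=p(V+tW)$ and $p(0)=I$.
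It pulls the field $(Pv,0)$ back to $(P\Ad_{p(t)}v,0)$.
By \eqref{eq:brackets} and $\pi$-relatedness, for $x\in\mathcal S$ and $V=V(x)$ the space $\mathcal R(x,W)$ contains all entries of $\Ad_{p(t)}$.
It therefore contains the entries of the solution of
\[
\dot\Phi=\Phi\,\big(t\rho(W)+\rho(V)\big),\qquad \Phi(0)=I .
\]

Near a regular element, the elements of $\mathfrak s_\C$ can be conjugated holomorphically into a Cartan subalgebra.
By \eqref{eq:nil}, $\rho$ can thus be diagonalised holomorphically near $W_0$.
The coefficients of $\epsilon^2$ in the eigenvalues of $\rho(W+\epsilon V)$ are $O(|V|^2)$, uniformly for $W$ near $W_0$.
We can therefore choose $\mathcal O$ so small that Lemma~\ref{lem:ode} applies to
\[
A=\bigoplus_{i=0}^{D}\rho(W^{(i)}),\qquad B=\bigoplus_{i=0}^{D}\rho(V^{(i)})
\]
for every $\rho$ and any $D+1$ points $(V^{(i)},W^{(i)})\in\mathcal O$.

If these points lie on the given curve, the entries of all the corresponding $\Phi$ lie in one space $\mathcal R$.
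By Lemma~\ref{lem:ode}, the unital algebra generated by $A$ and $B$ has dimension at most $D$, so each of its elements has at most $D$ distinct eigenvalues.
The $D+1$ points were arbitrary, so a given word has at most $D$ distinct eigenvalues along the whole curve.
Its trace is continuous and takes finitely many values, and is therefore constant.
\end{proof}

\subsection{Origin point and origin input}

Fix an origin $x_0\in\mathcal S$ with $\pi(x_0)=(I,0)$.
Give $\M$ its analytic structure as a homogeneous space of $\mathbf H$.
The action $\psi$ is analytic, since smooth homomorphisms of Lie groups are analytic.
The identity $F_U(\phi_X(x_0))=\td\phi_X[F_{\psi_X^{-1}(U)}(x_0)]$ then shows that every $F_U$ is analytic.

For small $V\in\g$, let $x(V)$ be the image of $x_0$ under the time-one flow of $F_V-F_0$.
This point depends analytically on $V$, lies in $\mathcal S$, and satisfies $\pi(x(V))=(I,V)$.
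Choose $X(V)\in\mathbf H$ analytically with $\phi_{X(V)}(x(V))=x_0$, and define the \emph{origin input}
\begin{equation}
\Psi(V,W):=\psi_{X(V)}(W)=\Psi_0(V)+\Psi_1(V)W\in\mathbb V .
\label{eq:Psi}
\end{equation}
It is analytic in $V$ and affine in $W$, and $\Psi_1(V)$ is injective.
Its rank is at most $\dim\mathbb V=n+r$.
The pair $(x(V),W)$ lies in the orbit of $(x_0,\Psi(V,W))$, so Lemma~\ref{lem:trace} applies to every curve in $\mathcal O$ along which $\Psi$ is constant.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Embeddings and lifts}

\begin{lemma}
\label{lem:embed}
If $\pi$ is a diffeomorphism, then $r\ge n$.
\end{lemma}

\begin{proof}
By \eqref{eq:equiv},
\[
F_{\Psi(V,W)}(x_0)=\td\phi_{X(V)}\,(\td\pi|_{x(V)})^{-1}[(V,W)] .
\]
The right side has injective derivative at $(V,W)=(0,0)$.
Hence $\Psi$ has rank $2n$ there.
\end{proof}

\begin{lemma}
\label{lem:lift}
If $\mathcal S=\M$, then $r\ge n-\dim\nil$.
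\end{lemma}

\begin{proof}
The rank of the map $\mathbf H\times\g\to\mathbb V$, $(X,W)\mapsto\psi_X(W)$, is independent of $X$ and maximal for generic $W$.
Fix such a $W$ with $(0,W)\in\mathcal O$, and let $K$ be the kernel of the differential at $(I,W)$.
By the constant rank theorem, every vector of $K$ is tangent to a curve $(X_\sigma,W_\sigma)$ with $\psi_{X_\sigma}(W_\sigma)=W$.

For $x$ near $x_0$ and small $\sigma$, Lemma~\ref{lem:trace} applies to $(\phi_{X_\sigma}^{-1}(x),W_\sigma)$.
Thus $\phi_{X_\sigma}^{-1}$ preserves the functions $\tr\ad_{V(x)}^2$ and $\chi_\rho(V(x))$ near $x_0$.
The first function is critical at $x_0$, and hence at $x_\sigma=\phi_{X_\sigma}^{-1}(x_0)$.
Since $\pi$ is a submersion, $V(x_\sigma)$ lies in the kernel of the Killing form, which is contained in $\mathfrak r$.
Also $\chi_\rho(V(x_\sigma))=0$ for all $\rho$, so $V(x_\sigma)\in\nil$ by \eqref{eq:nil}.

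The map $(X,W)\mapsto V(\phi_X^{-1}(x_0))+\nil$ is a submersion to $\g/\nil$.
Its differential vanishes on $K$ and on $0\times\g$, and these subspaces meet only in zero.
Therefore $n+r\ge\operatorname{codim}K\ge n+\dim(\g/\nil)$.
\end{proof}

\subsection{General extensions}

In general the symmetry moves points off $\mathcal S$, and the preceding argument is unavailable.
Instead we bound the kernel of $\td\Psi$.

Let $\mathfrak l$ be an ideal of $\mathfrak s$.
Restrict $\Psi$ to $V\in\mathfrak l$, keeping $W\in\g$, and let $k=k(\mathfrak l)$ be the generic dimension of $\ker\td\Psi$.
Note that $k(0)=0$.
The goal is to show that $k(\mathfrak l)\le s(\mathfrak l)$.

Let $d=\dim\mathfrak l$, and write $\bar W$ for the component of $W$ in $\mathfrak l$.
Let $\mathbf L$ be the adjoint group of $\mathfrak l_\C$, let $\mathfrak t$ be a Cartan subalgebra of $\mathfrak l_\C$, and put $\ell=\dim\mathfrak t$.
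Choose an analytic left inverse $\Psi_1^+(V)$ of $\Psi_1(V)$ and define
\[
C(V,W)=-\Psi_1^+(V)\,\partial_V\Psi(V,W):\mathfrak l\to\g .
\]
This is affine in $W$, and every $(a,c)\in\ker\td\Psi$ satisfies $c=C(V,W)a$.
Throughout, $V$ lies in a small ball on which these maps extend holomorphically.

The first lemma shows that the level sets of $\Psi$ move $(V,\bar W)$ only by simultaneous conjugation.

\begin{lemma}
\label{lem:kernel}
There are $\mathfrak l$-valued maps $z_1,\dots,z_k$, analytic in $V$ and polynomial in $W$, such that $\Pi:=z_1\wedge\dots\wedge z_k$ is not identically zero and every $z$ in the span $\mathfrak z(V,W)$ of their values satisfies
\begin{equation}
\big([z,V],\,C(V,W)[z,V]\big)\in\ker\td\Psi,\qquad
\overline{C(V,W)[z,V]}=[z,\bar W].
\label{eq:z}
\end{equation}
At generic points, real or complex, these vectors make up all of $\ker\td\Psi$.
\end{lemma}

\begin{proof}
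At a generic real point $(V,W)$ of $\mathcal O\cap(\mathfrak l\times\g)$, the pair $(V,\bar W)$ generates $\mathfrak l$, and each $(a,c)\in\ker\td\Psi$ is tangent to a curve $(V_\sigma,W_\sigma)$ in a level set.
For small $\sigma$, the pairs $(\ad_{V_\sigma},\ad_{\bar W_\sigma})$ act irreducibly on each simple factor of $\mathfrak l_\C$, and by Lemma~\ref{lem:trace} all their words have constant trace there.
Irreducible complex representations of an associative algebra with equal characters are isomorphic, so these pairs are conjugate.
The conjugation preserves the Lie algebra that they generate.
Hence an automorphism of $\mathfrak l_\C$ carries $(V,\bar W)$ to $(V_\sigma,\bar W_\sigma)$.

This automorphism is determined by its values on a basis of Lie words in $V$ and $\bar W$, so it is real and smooth in $\sigma$.
Its derivative at $\sigma=0$ is a derivation, and is therefore inner.
Thus the linear equations
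\[
[z,V]=a,\qquad [z,\bar W]=\bar c
\]
have a solution $z\in\mathfrak l$.

Now take a basis $(a_i,c_i)$ of $\ker\td\Psi$ over the field of fractions of the ring of real functions that are analytic near $V=0$ and polynomial in $W$.
The above equations are solvable on a nonempty open set, and hence over this field.
Clearing denominators gives the $z_i$, and \eqref{eq:z} holds identically.
The $z_i$ are independent because the linear map $z\mapsto([z,V],C[z,V])$ sends them to a basis of the kernel.
\end{proof}

The next lemma finds a conjugation that acts nondegenerately on all simple factors at once.

\begin{lemma}
\label{lem:regular}
Suppose that $\mathfrak l\neq0$ and that $k(\mathfrak l)>k(\mathfrak l')$ for every proper ideal $\mathfrak l'$ of $\mathfrak l$.
Then, for every $(V,W)$ in some nonempty open set, there is $z\in\mathfrak z(V,W)$ for which the affine map
\begin{equation}
\Delta:\g\to\mathfrak l,\qquad \Delta(Z)=[z,\bar Z]-\overline{C(V,Z)[z,V]},
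\label{eq:Delta}
\end{equation}
has rank at least $d-\ell$.
\end{lemma}

\begin{proof}
We let $V$ tend to zero at suitably balanced rates in the simple ideals $\mathfrak l_1,\dots,\mathfrak l_m$ of $\mathfrak l$.
For $\omega$ in the simplex $\{\omega_j\ge0,\ \sum\omega_j=1\}$, put $V^\epsilon=\sum_j\epsilon^{\omega_j}V_j$.

Expand a vector valued power series $Q$ into terms $Q_\nu$ of multidegree $\nu\in\mathbb N^m$ in $(V_1,\dots,V_m)$, and set
\[
\ord_\omega Q=\min\{\langle\omega,\nu\rangle\mid Q_\nu\ne0\},\qquad \ord_\omega0=\infty .
\]
This is continuous in $\omega$, because a subset of $\mathbb N^m$ has finitely many minimal elements.
The limit
\[
\Pi^\omega(V,W)=\lim_{\epsilon\downarrow0}\epsilon^{-\ord_\omega\Pi}\,\Pi(V^\epsilon,W)
\]
exists and is not identically zero.
Where it is nonzero, it represents the $k$-plane $\mathfrak z^\omega(V,W)=\lim\mathfrak z(V^\epsilon,W)$.
By continuity, the elements of this plane satisfy \eqref{eq:z} at $(V^0,W)$, where $V^0=\lim V^\epsilon$.

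For $J\subset\{1,\dots,m\}$, let $\mathfrak l_J=\bigoplus_{j\in J}\mathfrak l_j$, and let $\Pi_J$ be the projection of $\Pi$ to $\bigwedge^k\mathfrak l_J$.
We claim that
\begin{equation}
\ord_\omega\Pi_J>\ord_\omega\Pi
\label{eq:face}
\end{equation}
whenever $\omega_j=0$ for all $j\in J$.
Suppose not.
Then a generic $\mathfrak z^\omega(V,W)$ projects injectively to $\mathfrak l_J$, and hence to the proper ideal $\mathfrak l'=\bigoplus_{\omega_j=0}\mathfrak l_j$.
Here $(V^0,W)$ is a generic point of $\mathfrak l'\times\g$.
If $z\in\mathfrak z^\omega(V,W)$ and $[z,V^0]=0$, then $[z,\bar W]=0$ by \eqref{eq:z}.
The component of $z$ in $\mathfrak l'$ then centralises a generating pair and vanishes, so $z=0$.
Thus \eqref{eq:z} gives $k$ independent kernel vectors in $\mathfrak l'\times\g$, contradicting $k(\mathfrak l')<k$.
This proves the claim.

By compactness, there is $\delta\in(0,1/m)$ such that \eqref{eq:face} holds whenever $\omega_j\le\delta$ for all $j\in J$.
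Define the closed sets
\[
K_j=\big\{\omega\;\big|\;\ord_\omega(\Pi-\Pi_{\{1,\dots,m\}\setminus\{j\}})=\ord_\omega\Pi\big\}.
\]
One has $\omega\in K_j$ exactly when a generic $\mathfrak z^\omega$ has nonzero projection to $\mathfrak l_j$.
If \eqref{eq:face} holds, then a generic $\mathfrak z^\omega$ is not contained in $\mathfrak l_J$, so $\omega\in K_j$ for some $j\notin J$.
This is the KKM condition on the smaller simplex $\{\omega_j\ge\delta\}$.
We may therefore fix $\omega\in\bigcap_jK_j$ with every $\omega_j>0$.

For this $\omega$ one has $V^0=0$, so $\mathfrak z^\omega(V,W)$ centralises $\bar W$ by \eqref{eq:z}.
Fix a generic real $V$, and contract $\Pi^\omega(V,W)$ with a generic real $(k-1)$-covector.
The result is a polynomial map $z(W)$, lying in $\mathfrak z^\omega(V,W)$ for generic $W$, whose component in each $\mathfrak l_j$ is not identically zero.
Since the map is real, the same holds in each simple factor of $\mathfrak l_\C$.

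We show that $z(W)$ is generically regular.
On the connected complex manifold of pairs $(h,W)\in\mathbf L\times\g_\C$ for which $\Ad_h^{-1}\bar W$ is a regular element of $\mathfrak t$, the map $\Ad_h^{-1}z(W)$ takes values in $\mathfrak t$.
If it were never regular, one root would vanish on it identically.
Multiplying $h$ on the right by elements of the normaliser of $\mathfrak t$ shows that the whole Weyl orbit of that root would vanish on it.
This orbit spans the roots of a simple factor, so a component of $z$ would vanish identically, a contradiction.

Fix a generic real $W$, and choose $z^\epsilon\in\mathfrak z(V^\epsilon,W)$ tending to $z(W)$.
The corresponding maps \eqref{eq:Delta} tend to $Z\mapsto[z(W),\bar Z]$, which has rank $d-\ell$.
The rank is thus at least $d-\ell$ for small $\epsilon$, and this persists at nearby points.
\end{proof}

The final step uses the fact that $\Psi$ is affine in $W$ to separate rank one factors from the others.

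\begin{proposition}
\label{prop:count}
For every ideal $\mathfrak l$ of $\mathfrak s$, one has $k(\mathfrak l)\le s(\mathfrak l)$.
\end{proposition}

\begin{proof}
Suppose that $\mathfrak l$ is a minimal counterexample.
Then $\mathfrak l\ne0$, and $k(\mathfrak l')\le s(\mathfrak l')\le s(\mathfrak l)<k(\mathfrak l)$ for proper ideals $\mathfrak l'$, so Lemma~\ref{lem:regular} applies.
We work over $\C$.

\emph{Step 1: pairs on a level set.}
Let $\Omega$ be the connected open set of generic $(V,W)$ at which $\td\Psi$ has maximal rank, $\Pi\ne0$, $V$ is regular, and $(V,\bar W)$ generates $\mathfrak l_\C$.
Cover $\Omega$ by constant rank charts in which the level sets of $\Psi$ are connected.
Let $\mathcal P$ be the set of $(\tau,V,W,V',W')$ such that $(V,W)$ and $(V',W')$ lie in a common chart,
\begin{equation}
\Psi(V,W)=\Psi(V',W'),
\label{eq:pair}
\end{equation}
and $\tau\in\mathfrak t$ is conjugate to $V$.
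This is a complex manifold of dimension $d+n+k$.

The manifold $\mathcal P$ is connected.
Indeed, every point can be joined to one with $(V',W')=(V,W)$.
Such points form the image of the set of $(h,\tau,W)\in\mathbf L\times\mathfrak t\times\g_\C$ with $(\Ad_h\tau,W)\in\Omega$.
That set is the complement of a proper analytic subset in a domain that is star-shaped in $\tau$, and so is connected.

Integrating \eqref{eq:z} along a path in the level set gives $g\in\mathbf L$ with
\[
V'=\Ad_gV,\qquad \bar W'=\Ad_g\bar W .
\]
Since $(V,\bar W)$ generates $\mathfrak l_\C$, the element $g$ is unique and holomorphic on $\mathcal P$.
The manifold $\mathcal P$ is preserved by the Weyl group acting on $\tau$, and by the \emph{swap} of $(V,W)$ with $(V',W')$.

\emph{Step 2: variation of $g$ when $V$ and $V'$ are fixed.}
Choose $h,h'\in\mathbf L$ with $V=\Ad_h\tau$ and $V'=\Ad_{h'}\tau$.
For each root $\alpha$, let $y_\alpha$ and $y'_\alpha$ be the coordinates of $\Ad_h^{-1}\bar W$ and $\Ad_{h'}^{-1}\bar W'$ along a fixed root vector.
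The element $\kappa=h'^{-1}gh$ centralises $\tau$, so it lies in the maximal torus with Lie algebra $\mathfrak t$, and
\begin{equation}
y'_\alpha=\kappa^\alpha y_\alpha .
\label{eq:torus}
\end{equation}
Let $\mathcal P^*\subset\mathcal P$ be the connected dense open set on which the map $(V,V')$ has maximal rank and no $y_\alpha$ vanishes.
Let $\mathcal K=\ker\td(V,V')$, a vector bundle over $\mathcal P^*$.

By \eqref{eq:Psi} and \eqref{eq:pair}, each fibre of $(V,V')$ is locally an open subset of an \emph{affine space} of pairs $(W,W')$.
Keeping $h$ and $h'$ fixed along the fibre, the $y_\alpha$ and $y'_\alpha$ are affine functions on it.
The forms $\theta_\alpha=\td y_\alpha/y_\alpha$ and $\theta'_\alpha=\td y'_\alpha/y'_\alpha$ along the fibres do not depend on $h$ and $h'$, and are holomorphic sections of $\mathcal K^*$.
The Weyl group permutes their indices, and the swap exchanges $\theta_\alpha$ with $\theta'_\alpha$.
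By \eqref{eq:torus},
\[
\theta'_\alpha-\theta_\alpha=\alpha(\kappa^{-1}\td\kappa).
\]

In a simple factor of rank at least two, choose roots with $\alpha+\beta+\gamma=0$.
On each fibre, \eqref{eq:torus} gives
\[
y'_\alpha y'_\beta y'_\gamma=y_\alpha y_\beta y_\gamma .
\]
By unique factorisation, $y'_\alpha$ is proportional to one of $y_\alpha,y_\beta,y_\gamma$.
(If $y'_\alpha$ is constant, compare degrees.)
Hence $\theta'_\alpha$ equals one of $\theta_\alpha,\theta_\beta,\theta_\gamma$ at each point.
As $\mathcal P^*$ is connected, one of these equalities holds identically.

If $\theta'_\alpha=\theta_\beta$, the swap gives $\theta'_\beta=\theta_\alpha$, and the product identity then gives $\theta'_\gamma=\theta_\gamma$.
The case $\theta'_\alpha=\theta_\gamma$ is the same.
In every case, some root of the factor vanishes identically on $\kappa^{-1}\td\kappa$.
So does its Weyl orbit, which spans the roots of that factor.
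Consequently $\kappa^{-1}\td\kappa$ takes values in the part of $\mathfrak t$ belonging to the rank one factors, which has dimension $s(\mathfrak l)$.

\emph{Step 3: dimension count.}
Conjugate regular pairs $(V,V')$ form a manifold of dimension $2d-\ell$, so $\mathcal K$ has rank at least $n-d+\ell+k$.
The kernel of $\kappa^{-1}\td\kappa$ on $\mathcal K$ is $\ker\td(V,g)$.
By Step 2,
\begin{equation}
\dim\ker\td(V,g)\ \ge\ n-d+\ell+k-s(\mathfrak l)\ >\ n-d+\ell
\label{eq:big}
\end{equation}
on $\mathcal P^*$, and by semicontinuity on all of $\mathcal P$.

Take $(V,W)\in\Omega$ and $z$ as in Lemma~\ref{lem:regular}.
Move $(V',W')$ from $(V,W)$ along the level set in the direction \eqref{eq:z}, so that $\Ad_g=I+\epsilon\ad_z+O(\epsilon^2)$.
By \eqref{eq:pair}, a vector in $\ker\td(V,g)$ is determined by its $W$-component.
Since $\bar W'=\Ad_g\bar W$, this component is annihilated by the linear part of the affine map
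\[
Z\mapsto\Ad_g\bar Z-\overline{\Psi_1^+(V')\big(\Psi(V,Z)-\Psi_0(V')\big)} .
\]
The expression under the second bar is $Z+\epsilon\,C(V,Z)[z,V]+O(\epsilon^2)$.
The map is therefore $\epsilon\Delta+O(\epsilon^2)$, and has rank at least $d-\ell$ for small $\epsilon\neq0$.
This gives $\dim\ker\td(V,g)\le n-d+\ell$, contradicting \eqref{eq:big}.
\end{proof}

\subsection{Main result}

\begin{theorem}
\label{th:main}
Let $\G$ be a connected matrix Lie group of dimension $n$.
Let $\nil$ be the nilradical of its Lie algebra, and let $s$ be the number of $\mathfrak{sl}(2,\C)$ factors of its complexified Levi subalgebra.
The minimum number of virtual inputs in an equivariant extension of \eqref{eq:system}, in the sense of Definition~\ref{def:ext}, is
\begin{enumerate}
\item[(i)] $n$, among extensions on the original state space, and also among all those for which $\pi$ is a diffeomorphism;
\item[(ii)] $n-\dim\nil$, among extensions with $\mathcal S=\M$;
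\item[(iii)] $n-\dim\nil-s$, among all extensions.
\end{enumerate}
An extension with no virtual inputs exists if and only if $\G$ is nilpotent.
\end{theorem}

\begin{proof}
The values are attained by the system of \cite{Ng20} and by Lemma~\ref{lem:upper}.
Lemmas~\ref{lem:embed} and \ref{lem:lift} give the lower bounds in (i) and (ii).

For (iii), restrict $\Psi$ to $(\mathfrak s\oplus\mathfrak c)\times\g$, and let $k'$ be the generic dimension of $\ker\td\Psi$.
At a generic point in $\mathcal O$, every kernel vector $(a,c)$ is tangent to a level set, so $\chi_\rho(a)=0$ for all $\rho$ by Lemma~\ref{lem:trace}.
Each $\chi_\rho$ vanishes on $\mathfrak s$, so \eqref{eq:nil} gives $a_{\mathfrak c}\in\mathfrak c\cap\nil=0$.
The kernel thus lies in $\mathfrak s\times\g$.
Letting $V_{\mathfrak c}\to0$, semicontinuity and Proposition~\ref{prop:count} give $k'\le k(\mathfrak s)\le s$.
Hence
\[
n+r\ \ge\ \operatorname{rank}\td\Psi\ \ge\ n+(n-\dim\nil)-s .
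\]
Finally, $n-\dim\nil\ge3s$, so the value in (iii) is zero exactly when $\g=\nil$.
\end{proof}

\section{Examples}
\label{sec:examples}

The three minima for some common groups are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
$\G$ & original state & added states & added states and constraints\\
\hline
nilpotent & $n$ & 0 & 0\\
$\mathbf{SE}(2)$ & 3 & 1 & 1\\
$\mathbf{SO}(3)$ & 3 & 3 & 2\\
$\mathbf{SE}(3)$ & 6 & 3 & 2\\
$\mathbf{SO}(4)$ & 6 & 6 & 4\\
$\mathbf{SL}(3)$ & 8 & 8 & 8\\
\hline
\end{tabular}
\end{center}

The general construction uses many states, but far fewer suffice in particular cases.
Consider the hovercraft of \cite{Ng20}, with heading $\theta$, position $p\in\C$, angular velocity $\omega$ and body velocity $v\in\C$.
Add a state $\zeta\in\C$ and one scalar virtual input $u$, and set
\[
\dot\theta=\omega+u,\quad \dot p=e^{i\theta}v,\quad \dot\zeta=e^{i\theta},\quad
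\dot\omega=w_{\mathrm{ang}},\quad \dot v=w_{\mathrm{lin}} .
\]
The maps
\[
(\theta,p,\zeta,\omega,v)\mapsto
\big(\theta+\theta_0,\ e^{i\theta_0}(p+a\zeta)+p_0,\ e^{i\theta_0}\zeta+\zeta_0,\ \omega+b,\ v+a\big),
\]
with $a,p_0,\zeta_0\in\C$ and $\theta_0,b\in\R$, form a transitive group of dimension eight.
They carry solutions to solutions, with $u\mapsto u-b$ and the accelerations unchanged.
In this example $\zeta$ can be integrated from the measured heading, and the output $(\theta,p,\zeta)$ is also equivariant.

For attitude, one has $\mathbb D=\mathbb H$, $\mathbb K=\R$ and $\mathfrak m=\nil=0$.
The state $\gamma$ is constant and can be dropped.
Equations \eqref{eq:ext_b}--\eqref{eq:ext_d} then form an optimal extension with $20$ states and the two scalar virtual inputs $u_1,u_2$.
On $\mathcal S$, the entry $Y_{11}$ is the attitude quaternion.

\section{Conclusions}
\label{sec:conclusion}

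We have determined the minimum number of virtual inputs in a finite dimensional, input-affine equivariant extension of second order kinematics, for every connected matrix Lie group.
The virtual velocity of \cite{Ng20} has the least possible dimension on the original state space.
With additional states and constraints, the nilradical and the rank one simple factors account for all possible savings.
We have not minimised the number of additional states or studied observers built on the new symmetries.
Both questions remain open, as does the minimum for extensions that are nonlinear in their inputs.

\section*{APPENDIX}

The following lemma uses a known principle: small exponents force the invariant subbundles of a linear differential system to be constant.
The principle goes back to Bolibrukh; see Gontsov and Vyugin \cite{GV15} for irregular singular points.
We prove the version needed here.

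\begin{lemma}
\label{lem:ode}
Let $A,B\in\C^{N\times N}$.
Suppose that $A+\epsilon B=T(\epsilon)\Lambda(\epsilon)T(\epsilon)^{-1}$ near $\epsilon=0$, with $T$ holomorphic and invertible and $\Lambda$ diagonal.
Let $\nu_i$ be the coefficient of $\epsilon^2$ in $\Lambda_{ii}$, and assume that $N\sum_i|\nu_i|<1$.
Let $\dot\Phi=\Phi(tA+B)$ with $\Phi(0)=I$.
Then the dimension of the unital algebra generated by $A$ and $B$ is at most the dimension of the span of the entries of $\Phi$.
\end{lemma}

\begin{proof}
Regard $\Phi$ as an entire function $y$ with values in $\C^{N^2}$.
Then $\dot y=M(t)y$, where $M(t)$ is right multiplication by $tA+B$.
The rational row vectors $\lambda(t)$ with $\lambda y\equiv0$ are closed under $\lambda\mapsto\dot\lambda+\lambda M$.
Their common kernel $\mathcal E\subset\C(t)^{N^2}$ is therefore closed under $e\mapsto\dot e-Me$.
Its dimension $j$ is positive because $y\ne0$.

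Let $p$ be a generator of $\bigwedge^j\mathcal E$ whose entries are polynomials with no common zero, and let $\hat M$ be the derivation that $M$ induces on $\bigwedge^j\C^{N^2}$.
Then $\dot p-\hat Mp=\varphi p$ for a rational function $\varphi$.
Since $p$ never vanishes, $\varphi$ is a polynomial.

For large $t$ one has $\hat M(t)=\hat T(1/t)\,t\hat\Lambda(1/t)\,\hat T(1/t)^{-1}$, with $\hat T$ holomorphic and invertible at $0$ and $\hat\Lambda$ diagonal.
Each diagonal entry of $\hat\Lambda$ is a sum of entries $\Lambda_{ii}$, each used at most $N$ times.
The vector $\tilde p=\hat T(1/t)^{-1}p$ is meromorphic at infinity, has leading order $t^{\deg p}$, and satisfies
\[
\dot{\tilde p}=\big(\varphi+t\hat\Lambda(1/t)+O(t^{-2})\big)\tilde p .
\]
Choose a component of leading order, divide its equation by that component, and compare coefficients of $1/t$.
This shows that $\deg p$ is the coefficient of $\epsilon^2$ in a diagonal entry of $\hat\Lambda$.
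Hence $\deg p\le N\sum_i|\nu_i|<1$, and $p$ is constant.

It follows that $\mathcal E$ is spanned by a constant subspace $E\subset\C^{N^2}$ that is invariant under every $M(t)$.
A constant row vector annihilates $E$ exactly when it annihilates $y$, so $E$ is the span of the values of $\Phi$.
Its dimension equals that of the span of the entries of $\Phi$.
Since $E$ contains $I$ and is closed under right multiplication by $A$ and $B$, it contains the algebra that they generate.
\end{proof}

\end{document}
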